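# The range of Lipschitz spectral and entry-wise operations on Gaussian random matrices

Claude

*Autonomous unpublished manuscript*

Abstract: We determine all pairs (distribution of entries, distribution of eigenvalues) that can be approached, for large $N$, by applying a bounded number of Lipschitz spectral maps and odd Lipschitz entry-wise maps to real symmetric Gaussian matrices. They are the end points of a classical and a free diffusion, coupled by one inequality. No other Lipschitz function of Gaussian noise that commutes with signed permutations reaches more. We deduce a sharp inequality for the atoms of the two distributions, and show that all such functions stay a universal mean-square distance away from symmetric Hadamard matrices. The key step is that entry-wise and spectral multipliers built from one such matrix are asymptotically free.

&nbsp;

In [1, 2], Bernard and Hruza singled out a class of random matrices by a local symmetry and by the scaling of cumulants. They argued that it is stable under two non-linear operations, the spectral one $M\to P(M)$ and the entry-wise one $M_{ij}\to M_{ij}f(N|M_{ij}|^2)$. Speicher and Wendel [3] computed the spectrum after one entry-wise operation on orthogonally invariant matrices. Stability invites one to alternate the two operations. The first can impose any spectrum and the second any even distribution of entries, but each disturbs what the other has achieved. Which spectra and entries can be obtained simultaneously? The extreme case is that of Hadamard matrices, for which alternating schemes have been tried numerically [4].

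Here we answer this question for real symmetric matrices without spatial structure. The closest results known to us concern vectors. Huang and Sellke [5] found the threshold of Lipschitz algorithms for spin glasses. Montanari and Zhou [6] and Huang, Sellke and Sun [7] used stochastic control to describe the distributions that algorithms reach in projection pursuit. From these works, and from the incremental algorithms of [8, 9], we borrow the idea of building the output as a martingale. In those problems a Gaussian disorder puts the constraints in generic position. Ours has no such disorder, since the eigenbasis is a function of the very entries to be controlled.

We write $\underline{\mathrm{tr}}=N^{-1}\mathrm{tr}$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2=N^{-1/2}\|\cdot\|_F$. A GOE matrix $G$ is normalized by $\mathbb E G_{ij}^2=(1+\delta_{ij})/N$. The constants $C$ do not depend on $N$.

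**Definition (Circuits and Lipschitz ensembles).** *A* circuit *is a sequence of real symmetric $N\times N$ matrices obtained from independent GOE matrices by finitely many of the following operations:*

- *(S) $X\to h(X)$, with $h:\mathbb R\to\mathbb R$ Lipschitz.*
- *(E) $(X^1,\dots,X^k)\to\big(N^{-1/2}f(\sqrt N X^1_{ij},\dots,\sqrt N X^k_{ij})\big)_{ij}$, with $f:\mathbb R^k\to\mathbb R$ Lipschitz and $f(-x)=-f(x)$.*

*The functions may depend on $N$. The numbers of inputs and operations, the Lipschitz constants and the values $h(0)$ must be bounded in $N$.*

*A* Lipschitz ensemble *is a sequence of real symmetric matrices $X=\Theta_N(\xi)$. Here $\xi$ is a standard Gaussian vector of any finite dimension, on whose space the signed permutation matrices $O$ act orthogonally, and for some $L$ independent of $N$:*

- *(i) $\Theta_N(O\cdot\xi)=O\,\Theta_N(\xi)\,O^T$.*
- *(ii) $\|\Theta_N(\xi)-\Theta_N(\xi')\|_F\le LN^{-1/2}|\xi-\xi'|$ and $\mathbb E\|X\|_2^2\le L^2$.*

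Since $\|h(A)-h(B)\|_F\le \mathrm{Lip}(h)\|A-B\|_F$, both operations preserve (i) and (ii). Every circuit is therefore a Lipschitz ensemble. Property (i) contains the real form of the local $U(1)$-invariance of [2]. Property (ii) replaces the cumulant axioms: for instance, it makes the trace self-averaging, with $\mathbb E\,e^{z(\mathrm{tr}X-\mathbb E\,\mathrm{tr}X)}\le e^{z^2L^2/2}$ for real $z$.

By (i), $\mathbb EX$ is a multiple of the identity. We call $X$ *centered* if $\mathbb EX=0$. In that case Gaussian concentration shows that the $\sqrt NX_{ij}$ are uniformly sub-Gaussian and, with the usual net argument, that $\|X\|$ has bounded moments.

Writing $\mu(f)=\int f\,d\mu$, the entry distribution and the spectrum of $X$ are

$$\mu_X(f)=N^{-2}\sum_{i,j}\mathbb E f(\sqrt NX_{ij}),\qquad \nu_X(f)=\mathbb E\,\underline{\mathrm{tr}}f(X).$$

For centered $X$ both have mean zero and variance $\mathbb E\|X\|_2^2$, which we may normalize to one. Up to $1/N$ in total variation, $\mu_X$ is the law of $\sqrt NX_{12}$, which is even.

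To state the answer, set

$$D_1f(x)=f''(x),\qquad D_2f(x,y)=\frac{f'(x)-f'(y)}{x-y},\qquad \mathrm{Fid}(p,\mu)=\Big(\int\sqrt{dp\,d\mu}\Big)^2 ,$$

with $D_2f(x,x)=f''(x)$. The last quantity is the fidelity, or squared Hellinger affinity, of two probability measures.

**Definition (Flows and admissible pairs).** *A* flow of type $j\in\{1,2\}$ *is a measurable family $(\rho_t,q_t)_{t\in[0,1]}$ of probability measures on $\mathbb R$ and $\mathbb R^j$, with $q_t$ symmetric in its two variables if $j=2$, such that*

$$\rho_t(f)=f(0)+\frac12\int_0^tq_s(D_jf)\,ds\qquad\text{for all }f\in C_c^\infty(\mathbb R).\tag{1}$$

*A pair $(\mu,\nu)$ is* admissible *if there are a flow $(\mu_t,p_t)$ of type 1, made of even measures, and a flow $(\nu_t,q_t)$ of type 2, such that $\mu_1=\mu$, $\nu_1=\nu$ and*

$$\mathrm{Fid}(p_t,\mu_t)+\mathrm{Fid}(q_t,\nu_t\otimes\nu_t)\ \ge\ 1\qquad\text{for almost every }t.\tag{2}$$

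If $p_t=v_t^2\mu_t$, the first flow describes a diffusion $dx=v_t(x)\,dB_t$. If $q_t=w_t^2\,\nu_t\otimes\nu_t$, the second is Dyson's flow with repulsion $w_t(x,y)^2/(x-y)$. For $v_t,w_t\ge0$, condition (2) then reads $\mu_t(v_t)^2+(\nu_t\otimes\nu_t)(w_t)^2\ge1$.

The first proposition is our main result. In it, $W_2$ is the quadratic Wasserstein distance.

**Proposition 1 (Range of the two operations).** *Let $\mu$ and $\nu$ be probability measures with mean zero and variance one, with $\mu$ even. The following are equivalent.*

- *(a) For every $\delta>0$, some centered circuit $X$ satisfies $W_2(\mu_X,\mu)+W_2(\nu_X,\nu)\le\delta$ for all large $N$.*
- *(b) For every $\delta>0$, some centered Lipschitz ensemble satisfies this inequality for infinitely many $N$.*
- *(c) The pair $(\mu,\nu)$ is admissible.*

**Proposition 2 (Counting of atoms).** *Every admissible pair satisfies*

$$\sum_x\mu(\{x\})+\sum_\lambda\nu(\{\lambda\})^2\le1.\tag{3}$$

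*The bound is sharp. If $m_1,\dots,m_k>0$ sum to one, $k\ge2$, and $0\le\theta\le1-\sum m_i^2$, then for some distinct $\lambda_i$ the following pair is admissible:*

$$\mu=\theta\,\delta_0+(1-\theta)\,\mathcal N\big(0,\tfrac1{1-\theta}\big),\qquad \nu=\sum_i m_i\delta_{\lambda_i}.$$

Condition (2) comes from a freeness property. Let $\mathrm{Tr}$ be the trace of operators on the $N^2$-dimensional space of all real matrices, equipped with the Frobenius product. Let $T$ be the transposition and $E_{ij}$ the matrix units. For $X$ with eigenvalues $\lambda_k$ and orthonormal eigenvectors $v_k$, define two kinds of multipliers,

$$\Phi_\varphi\,E_{ij}=\varphi(\sqrt NX_{ij})\,E_{ij},\qquad \Psi_\psi\,(v_kv_l^T)=\psi(\lambda_k,\lambda_l)\,v_kv_l^T .$$

In particular $\Psi_{a\otimes b}V=a(X)Vb(X)$. A *letter* is an operator $\Phi_\varphi$ with $\varphi$ even, or an operator $\Psi_{a\otimes b}$, where the functions may depend on $N$ but are uniformly bounded and Lipschitz. Let $\tau_X$ be the free product of the states $\mu_X$ and $\nu_X\otimes\nu_X$. It evaluates a product of letters as if the two kinds were free.

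**Proposition 3 (Freeness of the two kinds of multipliers).** *Let $X$ be a Lipschitz ensemble and $W$ a product of a fixed number of letters. Then, as $N\to\infty$,*

$$N^{-2}\,\mathbb E\,\mathrm{Tr}\,W=\tau_X(W)+o(1),\qquad N^{-2}\,\mathbb E\,\mathrm{Tr}(TW)=o(1).$$

By uniform approximation, one may also use letters $\Psi_\psi$ with a fixed $\psi\in\mathbb R+C_0(\mathbb R^2)$. In the liberation theorem of Anderson and Farrell [10], freeness is produced by independent random signed permutations. Here both families are functions of the same matrix.

We record two consequences before turning to the proofs. First, a spectrum with two atoms of masses $\gamma$ and $1-\gamma$ is, up to an affine map, that of a projection of rank $\gamma N$. It can be reached together with a fraction $\theta$ of zero entries, in the sense of Proposition 1, exactly when

$$\theta\le2\gamma(1-\gamma).$$

Second, there is a universal $\varepsilon_0>0$ such that every Lipschitz ensemble, whatever its constant $L$, satisfies

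$$\liminf_{N\to\infty}\ \mathbb E\Big[N^{-2}\sum_{i,j}\big(\sqrt N|X_{ij}|-1\big)^2+\underline{\mathrm{tr}}\big(|X|-1\big)^2\Big]\ \ge\ \varepsilon_0 .\tag{4}$$

So no circuit, however long, comes arbitrarily close to a symmetric Hadamard matrix. To see this, suppose that the left side can be arbitrarily small. The terms $i=j$ then force $\mathbb EX$ to be small, so we may center $X$. Both $\mu_X$ and $\nu_X$ have mean zero and concentrate in mean square on $\{\pm1\}$, hence approach $\frac12(\delta_{-1}+\delta_1)$. For this pair the left side of (3) is $3/2$, which contradicts Propositions 1 and 2.

*Proof.* We first prove Proposition 3 and turn it into an inequality, which gives (b) ⇒ (c). For (c) ⇒ (a) we describe flows by controls and realize the controls by circuits. The implication (a) ⇒ (b) is immediate. Proposition 2 comes last.

**Proof of Proposition 3.** Call $\Phi_\varphi$ centered if $\mu_X(\varphi)=0$, and $\Psi_{a\otimes b}$ centered if $\nu_X(a)=0$ or $\nu_X(b)=0$. Every letter is a scalar plus at most two centered letters, and two letters of the same kind multiply to a letter. Hence $W-\tau_X(W)$ is a linear combination, with bounded coefficients, of alternating products of centered letters. Since $\mathrm{Tr}\,T=N$, it suffices to show that both expected traces are $o(N^2)$ for these products.

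For a single centered $\Phi$ we have $\mathbb E\,\mathrm{Tr}\,\Phi=0$ and $\mathrm{Tr}(T\Phi)=O(N)$. Every other product has the form $\Phi Z\Phi'$, where $\Phi,\Phi'$ are entry-wise letters, possibly the identity, and

$$Z=\Psi_r\Phi_{r-1}\Psi_{r-1}\cdots\Phi_1\Psi_1$$

consists of centered letters. We prove by induction on $r$ that

$$\mathbb E\sum_{k,l}V_{kl}^4\to0,\qquad\text{where } V=ZE_{12}.\tag{5}$$

This is enough. Both traces are bounded by $C\sum_{i,j}\max_{k,l}|(ZE_{ij})_{kl}|$, and the terms with $i\ne j$ have the same law by (i). So (5) implies

$$\mathbb E|\mathrm{Tr}(\Phi Z\Phi')|+\mathbb E|\mathrm{Tr}(T\Phi Z\Phi')|=o(N^2).\tag{6}$$

**(1)** We bound the fluctuations of $V$, which is a Lipschitz function of $\xi$. For $k<r$ let $V^{(k)}=\Psi_k\cdots\Phi_1\Psi_1E_{12}$, and let $|V^{(k)}|_\infty$ be the largest modulus of its entries. By the Leibniz rule, the differential $dV$ is a sum of terms of two types.

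In the first type, $\Phi_k$ is differentiated. By (ii), the map from $\delta\xi$ to the variation of the array $\varphi_k(\sqrt NX_{ij})$ has bounded operator norm. It is followed by entry-wise multiplication by $V^{(k)}$, which has operator norm $|V^{(k)}|_\infty$ and Hilbert–Schmidt norm $\|V^{(k)}\|_F\le C$.

In the second type, a factor $a(X)$ or $b(X)$ is differentiated. The map from $\delta\xi$ to its variation has operator norm at most $CN^{-1/2}$. It is followed by left or right multiplication by a matrix of bounded Frobenius norm. This multiplication has operator norm at most $C$ and Hilbert–Schmidt norm at most $C\sqrt N$.

All the remaining factors are bounded operators. Therefore

$$\|dV\|_{\mathrm{HS}}\le C,\qquad \|dV\|\le C\Big(N^{-1/2}+\sum_{k<r}|V^{(k)}|_\infty\Big).$$

Every Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb E|g-\mathbb Eg|^4\le C\,\mathbb E|\nabla g|^4$, with $C$ universal [11]. Applying this to each entry gives

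$$\mathbb E\sum_{k,l}(V_{kl}-\mathbb EV_{kl})^4\le C\,\mathbb E\big[\|dV\|^2\,\|dV\|_{\mathrm{HS}}^2\big].$$

The right side tends to zero by the induction hypothesis.

**(2)** We bound the mean of $V$. Since the $\varphi_k$ are even, conjugating $X$ by a diagonal matrix of signs $s_i$ multiplies $V_{kl}$ by $s_1s_2s_ks_l$. So only $V_{12}$ and $V_{21}$ can have non-zero mean. By permutation symmetry,

$$\mathbb EV_{12}=N^{-2}\,\mathbb E\,\mathrm{Tr}\,Z+O(1/N),\qquad \mathbb EV_{21}=N^{-2}\,\mathbb E\,\mathrm{Tr}(TZ)+O(1/N).$$

For $r=1$ we have $N^{-2}\mathrm{Tr}\,Z=\underline{\mathrm{tr}}\,a(X)\,\underline{\mathrm{tr}}\,b(X)$, and one factor has mean zero and variance $O(N^{-2})$. Also $\mathrm{Tr}(TZ)=\mathrm{tr}(a(X)b(X))=O(N)$.

For $r\ge2$, use cyclicity to move $\Psi_1$ next to $\Psi_r$. Passing it through $T$ only exchanges its two functions. Write the product of these two letters as a scalar plus centered letters. The centered letters give words with $r-1$ spectral letters, to which (6) applies. The scalar gives a word with $r-2$ spectral letters if $r\ge3$, and the single centered letter $\Phi_1$ if $r=2$. All contributions are $o(N^2)$. This proves (5) and Proposition 3.

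**An uncertainty inequality.** Let $Q\ge0$ be a random operator on matrices, supported on the symmetric ones. It will be the covariance of an increment of $X$. Define positive measures on $\mathbb R$ and $\mathbb R^2$ by

$$p^Q(g)=N^{-1}\,\mathbb E\,\mathrm{Tr}(Q\Phi_g),\qquad q^Q(g)=N^{-1}\,\mathbb E\,\mathrm{Tr}(Q\Psi_g).$$

Both have mass $m=N^{-1}\mathbb E\,\mathrm{Tr}\,Q$, and $q^Q$ is symmetric in its two variables. The Hessian of $\mathrm{tr}f(X)$ is $\Psi_{D_2f}$. So if $Y$ has mean zero and covariance $Q$ given $X$, then

$$\partial_s^2\,\mu_{X+sY}(f)\big|_{s=0}=p^Q(D_1f),\qquad \partial_s^2\,\nu_{X+sY}(f)\big|_{s=0}=q^Q(D_2f).\tag{7}$$

Call a *weight* a strictly positive smooth function that is constant outside a compact set. Let $\varphi$ be an even weight on $\mathbb R$ and $\psi$ a weight on $\mathbb R^2$. We claim that if $X$ is a Lipschitz ensemble and $Q\le L^2/N$, then

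$$p^Q(\varphi)\,\mu_X(1/\varphi)+q^Q(\psi)\,(\nu_X\otimes\nu_X)(1/\psi)\ \ge\ m-e_N,\tag{8}$$

where $0\le e_N\le L^2$ and $e_N\to0$.

Consider $K=\mu_X(1/\varphi)\,\Phi_\varphi+(\nu_X\otimes\nu_X)(1/\psi)\,\Psi_\psi-1$. We show that its counterpart in the free product is positive, by an argument familiar from norm computations for free operators [12]. The Hilbert space $L^2(\tau_X)$ factors as $H_1\otimes H_1'$. Here $H_1$ is the $L^2$ space of the entry-wise algebra, which acts on this factor only, and $H_1'$ is spanned by the alternating centered words that do not begin with an entry-wise letter. For $y\in H_1$, the Cauchy–Schwarz inequality gives

$$|\langle 1,y\rangle|^2\le\mu_X(1/\varphi)\,\langle y,\varphi y\rangle .$$

So the first term of $K$ dominates the projection onto $1\otimes H_1'$. Likewise the second term dominates the projection onto the words that do not begin with a spectral letter. These two projections add up to at least $1$.

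Now approximate the negative part $K_-$ by a polynomial in $K$. Proposition 3 gives $e_N:=L^2N^{-2}\,\mathbb E\,\mathrm{Tr}\,K_-\to0$, and $K\ge-1$ gives $e_N\le L^2$. Since $N^{-1}\mathbb E\,\mathrm{Tr}(QK)\ge-e_N$, we obtain (8).

The link with (2) is the classical formula

$$\mathrm{Fid}(p,\mu)=\inf_\varphi\ p(\varphi)\,\mu(1/\varphi).\tag{9}$$

One inequality is Cauchy–Schwarz, and the other follows by truncating and approximating $\varphi=\sqrt{d\mu/dp}$. The infimum can be restricted to a fixed countable family of weights, and to even ones if $p$ and $\mu$ are even.

**Limits of flows.** Suppose that (1) holds with measures $q_t$ of mass at most one. Cutting off $f$ at a large scale keeps $f''$ bounded. Fatou's lemma and dominated convergence therefore extend (1) to all smooth $f$ with bounded $f''$. In particular $\rho_t$ has mean zero and

$$\rho_t(x^2)=\int_0^tq_s(\mathbb R^j)\,ds.\tag{10}$$

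Next let $(\rho^n_t,q^n_t)$ be families of probability measures such that the $\rho^n_t$ have bounded second moments and (1) holds up to $o(1)$ for each $f$ and $t$. Along a subsequence, $dt\,q^n_t$ converges vaguely to some $dt\,q_t$, with $q_t$ of mass at most one. Thus $t\mapsto q_t^n(g)$ converges weakly-$*$ in $L^\infty[0,1]$ for every $g\in C_0(\mathbb R^j)$. For $f\in C_c^\infty$ we have $D_jf\in C_0(\mathbb R^j)$. By tightness, $\rho_t^n$ then converges weakly for every $t$, and the limit satisfies (1).

**Proof of Proposition 1, from (b) to (c).** Let $X=\Theta_N(\xi)$ be centered, rescaled so that $\mathbb E\|X\|_2^2=1$. Write $\xi=B_1$ for a Brownian motion $B$, and set

$$X_t=\mathbb E[X\mid B_t]=\Theta_{N,t}(B_t).$$

The map $\Theta_{N,t}$ is a Gaussian average of translates of $\Theta_N$. So each $X_t$ is a Lipschitz ensemble with the same constant $L$.

The martingale $X_t$ starts at zero and has covariance rate $Q_t=d\Theta_{N,t}\,d\Theta_{N,t}^*\le L^2/N$. By Itô's formula, the pairs $(\mu_{X_t},p^{Q_t})$ and $(\nu_{X_t},q^{Q_t})$ satisfy (1) with $j=1$ and $j=2$. The common mass $m_t$ of $p^{Q_t}$ and $q^{Q_t}$ has integral one. Inequality (8) holds at each time, and the integral of its error tends to zero by dominated convergence. Finally $\mu_{X_t}$ and $p^{Q_t}$ are even, apart from the contribution of the diagonal entries, whose mass is $O(1/N)$.

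Take $\int_0^tm_s\,ds$ as the new time, and divide $p^{Q_t}$ and $q^{Q_t}$ by $m_t$. This produces two flows and leaves the integrated errors unchanged.

For each $n$, apply this to an ensemble given by (b) with $\delta=1/n$. Choose $N$ so large that the integrated mass of the diagonal is at most $1/n$, and that for the first $n$ pairs of weights in our countable family

$$\int_0^1\Big(1-p^n_t(\varphi)\,\mu^n_t(1/\varphi)-q^n_t(\psi)\,(\nu^n_t\otimes\nu^n_t)(1/\psi)\Big)_+dt\le\frac1n .$$

Pass to a limit as above. Its end points are $\mu$ and $\nu$, which have variance one. By (10), $p_t$ and $q_t$ have mass one for almost every $t$. So the limits are flows, and the first is even.

In the last display, the factors $p_t^n(\varphi)$ and $q_t^n(\psi)$ converge weakly-$*$, while the other two converge boundedly and pointwise. Hence, for almost every $t$ and all weights in the family,

$$p_t(\varphi)\,\mu_t(1/\varphi)+q_t(\psi)\,(\nu_t\otimes\nu_t)(1/\psi)\ge1 .$$

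By (9), this is (2).

**Controls.** A flow can be singular, so we need a stable way to steer towards it. We use quantile coordinates, in which Dyson's flow is known to be contracting; see [13]. A *control* is a function $U_t(u)\ge0$ of $t\in[0,1]$ and $u\in[0,1]^j$. We say that a flow is *driven by* $U$ if, for almost every $t$, the distribution function $F_t$ of $\rho_t$ is continuous and

$$q_t(dx)=U_t\big(F_t(x_1),\dots,F_t(x_j)\big)^2\,\rho_t^{\otimes j}(dx).$$

**Lemma.** *Let $(\rho_t,q_t)$ be a flow of type $j$. There are controls $U^\varepsilon$, for $\varepsilon>0$, such that*

$$\int (U^\varepsilon_t)^2\,du=1,\qquad \Big(\int U^\varepsilon_t\,du\Big)^2\ge\mathrm{Fid}(q_t,\rho_t^{\otimes j}),\tag{11}$$

*with the following property. For each $\varepsilon$, take any flow driven by a bounded control that is continuous in $u$ and within $\varepsilon$ of $U^\varepsilon$ in $L^2(dt\,du)$. Then its end point tends to $\rho_1$ in $W_2$ as $\varepsilon\to0$.*

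*For $j=2$, $U_t^\varepsilon$ is symmetric. For an even flow of type 1, $U_t^\varepsilon(u)=U_t^\varepsilon(1-u)$.*

We prove the lemma in three steps.

**(1)** We smooth the flow. Let $P(x)=\varepsilon/\big(\pi(x^2+\varepsilon^2)\big)$ be the Cauchy density. Let $r_t=\rho_t*P$ and $k_t=q_t*P^{\otimes j}$, and let $F^\varepsilon_t$ and $x_t(u)$ be the distribution and quantile functions of $r_t$. Define $U^\varepsilon_t(u)$ as $(k_t/r_t^{\otimes j})^{1/2}$, evaluated at $(x_t(u_1),\dots,x_t(u_j))$. The symmetries are clear, and (11) holds because convolution does not decrease fidelity.

Apply (1) to $f(\lambda)=\int_{-\infty}^xP(y-\lambda)\,dy$. With $H(x)=x/(x^2+\varepsilon^2)=\mathrm{p.v.}\int P(y)\,dy/(x-y)$, one has

$$D_2f(\lambda,\lambda')=-P(x-\lambda)H(x-\lambda')-H(x-\lambda)P(x-\lambda').$$

It follows that $\partial_tF^\varepsilon_t=-I_t$, where

$$I_t(x)=-\tfrac12k_t'(x)\quad(j=1),\qquad I_t(x)=\mathrm{p.v.}\int\frac{k_t(x,y)}{x-y}\,dy\quad(j=2).$$

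The function $I_t$ is bounded and Lipschitz, uniformly in $t$. Moreover $I_t$, and the truncated integrals defining it, are bounded by $C/\varepsilon$ times the first marginal density of $k_t$. Since $r_t(x)$ is positive and jointly continuous, each $t\mapsto x_t(u)$ is Lipschitz, with

$$\dot x_t=(I_t/r_t)(x_t),\qquad \int|\dot x_t|\,du\le C/\varepsilon .$$

**(2)** We compare two smoothed flows. Let $\tilde x_t$ and $\tilde U$ be obtained in the same way from a second flow, with a parameter $\tilde\varepsilon$. Put $z_t=x_t-\tilde x_t$ and $\chi(z)=\sqrt{1+z^2}-1$. We claim that

$$\int_0^1\big[\chi(z_1)-\chi(z_0)\big]\,du\ \le\ \tfrac12\,\|U^\varepsilon-\tilde U\|^2_{L^2(dt\,du)}.\tag{12}$$

Fix $t$ and let $g=\chi'(z_t)$, which is bounded. Let $\Delta$ denote the derivative in $u$ if $j=1$, and the difference of the values at $u_1$ and $u_2$ if $j=2$. Then $R=\Delta\tilde x/\Delta x$ is positive. Since $0\le\chi''\le1$, we have $\Delta g=\omega\,(\Delta x-\Delta\tilde x)$ with $0\le\omega\le1$. Integrating by parts for $j=1$, or symmetrizing the truncated principal value for $j=2$, gives

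$$\int g\,\dot x\,du=\frac12\int\omega\,(1-R)\,(U^\varepsilon)^2\,du,\qquad \int g\,\dot{\tilde x}\,du=\frac12\int\omega\,(R^{-1}-1)\,\tilde U^2\,du .$$

Truncations are removed on the left by dominated convergence. On the right we use monotone convergence, since each integrand has a one-sided integrable bound. Now subtract, use $R(U^\varepsilon)^2+R^{-1}\tilde U^2\ge2U^\varepsilon\tilde U$, and integrate in $t$. This gives (12).

**(3)** Let the second flow $\tilde\rho$ be driven by a control $U$ as in the lemma. Fix $t$ such that its distribution function $\tilde F_t$ is continuous. Let $\Lambda$ have law $\tilde\rho_t^{\otimes j}$, and let $\zeta$ be an independent vector of independent standard Cauchy variables. The vector $\pi=\tilde F_t^{\tilde\varepsilon}(\Lambda+\tilde\varepsilon\zeta)$, defined coordinate-wise, is uniform on $[0,1]^j$, and

$$\tilde U_t(\pi)^2=\mathbb E\big[U_t(\tilde F_t(\Lambda))^2\mid\pi\big].$$

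As $\tilde\varepsilon\to0$ we have $\pi-\tilde F_t(\Lambda)\to0$ in probability. Hence $\tilde U\to U$ in $L^2(dt\,du)$. We can therefore choose $\tilde\varepsilon\le\varepsilon$ so that the right side of (12) is at most $2\varepsilon^2$.

Quantile couplings minimize the quadratic cost and $\rho_1$ has variance one, so $\|x_1-x_0\|_{L^2}\le1$. The same holds for $\tilde x$, so $\|z_1-z_0\|_{L^2}\le2$. As $\chi$ is 1-Lipschitz, (12) gives, for every $\eta\in(0,\frac12)$,

$$\int_\eta^{1-\eta}\chi(z_1)\,du\le2\varepsilon^2+\int_\eta^{1-\eta}\chi(z_0)\,du+2\sqrt{2\eta}.$$

The function $z_0$ is $\varepsilon-\tilde\varepsilon$ times the standard Cauchy quantile function. Letting $\varepsilon\to0$ and then $\eta\to0$, we find that $z_1\to0$ in measure. So $\tilde\rho_1\to\rho_1$ weakly. Both have second moment one, so the convergence holds in $W_2$. This proves the lemma.

**Proof of Proposition 1, from (c) to (a).** Fix $\varepsilon>0$ and apply the lemma to the two flows. By (2) and (11), at almost every time we obtain a pair $(\sigma,U)$ of non-negative unit vectors in $L^2[0,1]$ and $L^2([0,1]^2)$, with the stated symmetries, such that

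$$\alpha^2+\beta^2\ge1,\qquad\text{where }\ \alpha=\int\sigma,\quad\beta=\iint U .$$

Adding a small constant to both functions and renormalizing makes the inequality strict. So the pairs of strictly positive polynomials with $\alpha^2+\beta^2>1$ are dense among such pairs. Choose controls $(\sigma_t,U_t)$ with values of this kind, constant on the intervals of a uniform partition of $[0,1]$, and within $\varepsilon$ of those of the lemma.

We build circuits $X_0,\dots,X_n$, where $n$ is a multiple of the number of intervals and $X_0$ is a GOE matrix divided by $n$.

**(1)** We first choose the multipliers for step $k$. The matrix $X=X_k$ will be a centered circuit containing an independent GOE summand. Hence the distribution function $F$ of $\sqrt NX_{12}$ is Lipschitz, uniformly in $N$. The same holds for the distribution function $F_*$ of $\nu_X$. This follows from the Wegner estimate of [14]: for every deterministic symmetric $A$ and $\kappa>0$, the mean eigenvalue distribution of $A+\kappa G$ has density at most $C/\kappa$, with $C$ universal.

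Let $(\sigma,U)$ be the value of the controls on $[k/n,(k+1)/n)$, and set

$$\Phi=\Phi_{\sigma\circ F},\qquad \Psi=\Psi_{U(F_*,F_*)} .$$

The function $\sigma\circ F$ is even, and both operators commute with $T$. Ignoring errors $O(1/N)$ from the diagonal, we have $\tau_X(\Phi)=\alpha$, $\tau_X(\Psi)=\beta$ and $\tau_X(\Phi^2)=\tau_X(\Psi^2)=1$.

**(2)** We next find one increment that realizes both controls. The elements $s=\Phi/\alpha-1$ and $r=\Psi/\beta-1$ are centered, and

$$\tau_X(s^2)\,\tau_X(r^2)=(\alpha^{-2}-1)(\beta^{-2}-1)<1,$$

because $\alpha^2+\beta^2>1$. The alternating words in $s$ and $r$ are orthogonal in $L^2(\tau_X)$, and the norm of a word is the product of the norms of its letters. So their sum

$$J_\infty=1+s+r+sr+rs+srs+\cdots$$

converges in $L^2(\tau_X)$.

Let $g$ be the sum of the words that do not begin with $s$. Then $J_\infty=(1+s)g=\alpha^{-1}\Phi g$. By freeness, $\langle g,Ag\rangle=\|g\|^2\tau_X(A)$ for every $A$ in the entry-wise algebra. Therefore

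$$\langle J_\infty,AJ_\infty\rangle=\|J_\infty\|^2\,\tau_X(A\Phi^2).$$

Exchanging the roles of $s$ and $r$ gives $\langle J_\infty,BJ_\infty\rangle=\|J_\infty\|^2\,\tau_X(B\Psi^2)$ for every $B$ in the spectral algebra.

Let $J$ be the sum of the words of length at most $\ell$, divided by $\|J_\infty\|$, and viewed as an operator on matrices. With two new GOE matrices $G$ and $G'$, set

$$Y=JG+n^{-1}G'.$$

Given $X$, this is a symmetric Gaussian matrix with covariance

$$Q=N^{-1}(JJ^*+n^{-2})(1+T)\le C_\ell/N.$$

By Proposition 3, for $f\in C_c^\infty$,

$$\begin{aligned}p^Q(D_1f)&=\mu_X\big((\sigma\circ F)^2\,D_1f\big)+O(\delta_\ell+n^{-2})+o_N(1),\\ q^Q(D_2f)&=(\nu_X\otimes\nu_X)\big(U(F_*,F_*)^2\,D_2f\big)+O(\delta_\ell+n^{-2})+o_N(1).\end{aligned}\tag{13}$$

The odd part of $D_1f$ contributes only $O(1/N)$, by sign symmetry. Here $\delta_\ell\to0$ is the truncation error. Both $\delta_\ell$ and $C_\ell$ depend only on $\ell$ and on the finitely many values of the controls, and not on $n$ or on the Lipschitz constants of $X$, $F$ and $F_*$. In the same way, $\mathbb E\|Y\|_2^2=1+O(\delta_\ell+n^{-2})+o_N(1)$.

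**(3)** We replace $JG$ by a circuit. Let $V$ be a circuit that is odd in $G$, hence centered. Let $c_K$ be the truncation to $[-K,K]$.

The function $(x,y)\mapsto\sigma(F(x))\,c_K(y)$ is odd and Lipschitz. Applied to $(X,V)$ by (E), it approximates $\Phi V$ in mean square as $K\to\infty$, uniformly in $N$.

Similarly, $\Psi(c_K(V))$ approximates $\Psi V$, where $c_K(V)$ is now formed by (S). It is a linear combination of terms $AV'B+BV'A$, with $V'=c_K(V)$ and with $A,B$ powers of $F_*(X)$. Writing $A\circ B=(A+B)^2-A^2-B^2$, we have

$$2(AV'B+BV'A)=A\circ(V'\circ B)+B\circ(V'\circ A)-(A\circ B)\circ V'.$$

Squaring a matrix of bounded norm is an operation (S), and linear combinations are operations (E). So $\Psi(c_K(V))$ is a circuit.

Both approximations are odd in $G$, and $\Phi,\Psi$ are bounded operators. By iteration, there is a circuit $Y'$ in $X$ and $G$, odd in $G$, with $\mathbb E\|Y'-JG\|_2^2\le n^{-2}$. We define

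$$X_{k+1}=X_k+n^{-1/2}\big(Y'+n^{-1}G'\big).$$

This is again a centered circuit with an independent GOE summand.

**(4)** We pass to the limit. Expand $\mu_{X+n^{-1/2}Y}(f)$ and $\nu_{X+n^{-1/2}Y}(f)$ to second order. The first-order terms vanish, and the second-order terms are given by (7) and (13).

By the Fourier representation of $f$, the third derivative of $\underline{\mathrm{tr}}f(X+sY)$ in $s$ is at most $C_f\|Y\|^3$. The bound on $Q$ controls $\mathbb E\|Y\|^3$ and $\mathbb E|\sqrt NY_{ij}|^3$. After enlarging $C_\ell$, both remainders are therefore $O(C_\ell n^{-3/2})$. Replacing $JG$ by $Y'$ costs a further $O(n^{-3/2})$. Let $\ell=\ell_n\to\infty$ so slowly that $C_\ell n^{-1/2}\to0$.

Take any $N=N_n$ large enough that the terms $o_N(1)$, summed over the $n$ steps, are at most $1/n$. We require this for the second moments and for the first $n$ members of a countable $C^2$-dense family of test functions. Let $\nu^n_t$ be the spectrum of $X_{\lfloor nt\rfloor}$, let $F^n_t$ be its distribution function, and set

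$$q^n_t=U_t(F^n_t,F^n_t)^2\,\nu^n_t\otimes\nu^n_t.$$

Define $(\mu^n_t,p^n_t)$ in the same way from $\sigma_t$ and the law of the rescaled $(1,2)$ entry. These families satisfy (1) up to $o(1)$. The increments are orthogonal, so the second moments are $t+o(1)$.

Let $(\rho_t,q_t)$ be a subsequential limit of either family. We check that it is driven by the corresponding control. The controls are bounded below, so $q_t\ge c\,\rho_t^{\otimes j}$ for some $c>0$. Apply (1) in each variable of $\iint f(x-y)\,d\rho_t\,d\rho_t$, with the convex function $f(x)=\sqrt{w^2+x^2}$. Since $f''(0)=1/w$, this gives

$$w+\sqrt2\ \ge\ \int_0^1\!dt\int\rho_t(dy)\,q_t\big(D_jf(\cdot-y)\big)\ \ge\ \frac cw\int_0^1\sum_y\rho_t(\{y\})^{j+1}\,dt .$$

Letting $w\to0$ shows that $\rho_t$ has no atoms for almost every $t$. At such times the distribution functions converge uniformly, which identifies $q_t$ as claimed.

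The end points converge weakly and their second moments tend to one, so they converge in $W_2$. The choice of large $N_n$ was arbitrary. Hence

$$\limsup_{n\to\infty}\ \limsup_{N\to\infty}\ \big[W_2(\mu_{X_n},\mu)+W_2(\nu_{X_n},\nu)\big]$$

is at most the supremum of the same sum of distances over end points of flows driven by $\sigma$ and $U$. By the lemma, this tends to zero with $\varepsilon$. Proposition 1 is proved.

**Proof of Proposition 2.** We show that every flow of type $j$ satisfies

$$\limsup_{s\to0}\ \frac1s\int_{1-s}^1\mathrm{Fid}(q_t,\rho_t^{\otimes j})\,dt\ \le\ 1-\sum_x\rho_1(\{x\})^j .\tag{14}$$

Adding the cases $j=1,2$ and using (2) gives (3).

Let $h_s(y)=\int|x-y|\,(\rho_1-\rho_{1-s})(dx)$. Convex functions have $D_jf\ge0$, so $h_s\ge0$. The two measures have the same mass and mean, so (1) gives

$$\int_{1-s}^1q_t(D_jf)\,dt=\int f''h_s\,dy,\qquad\text{and in particular}\quad\int h_s\,dy=s .$$

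We also have $h_s''\le2\rho_1$. On an open interval $I$, add to $h_s$ the function that vanishes at the ends of $I$ and has second derivative $-2\rho_1$. This function lies between $0$ and $\rho_1(I)|I|/2$. The sum is concave and non-negative, hence at most twice its average. Therefore

$$\sup_Ih_s\le 2s/|I|+\rho_1(I)\,|I| .$$

Apply this to the open intervals of length $K'\sqrt s$ on either side of a point $c$. Their masses tend to zero with $s$, and $K'$ is arbitrarily large. So for every fixed $K$, we have $h_s=o(\sqrt s)$ uniformly within distance $2K\sqrt s$ of $c$.

Fix finitely many atoms $c_i$ of $\rho_1$. Let $I_i=[c_i-K\sqrt s,\,c_i+K\sqrt s]$ and $E=\bigcup_iI_i^{\,j}\subset\mathbb R^j$. Choose $f$ with $0\le f''\le1$, with $f''=1$ on each $I_i$, and with $f''=0$ outside the doubled intervals. Then $D_jf=1$ on $E$, so

$$\int_{1-s}^1q_t(E)\,dt=o(s).$$

Applying (1) to a bump function supported in $I_i$ gives $\rho_t(I_i)\ge\rho_1(\{c_i\})-C/K^2$ for $t\ge1-s$. Finally, by the Cauchy–Schwarz inequality on $E$ and on its complement,

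$$\mathrm{Fid}(q_t,\rho_t^{\otimes j})\le\Big(\sqrt{q_t(E)}+\sqrt{\rho_t^{\otimes j}(E^c)}\Big)^2\le1-\rho_t^{\otimes j}(E)+3\sqrt{q_t(E)} .$$

Average over $t$, let $s\to0$ and then $K\to\infty$, and exhaust the atoms. This proves (14).

For sharpness we use self-similar flows. Suppose that $\rho(xf')=q(D_jf)$ for all test functions $f$. Differentiating in $t$ shows that the dilations of $\rho$ and $q$ by $\sqrt t$ form a flow, and its fidelity is constant.

For the given $\mu$, Gaussian integration by parts shows that $p=\mathcal N(0,\frac1{1-\theta})$ works. It has $\mathrm{Fid}(p,\mu)=1-\theta$.

For $\nu$, put $c=(1-\sum m_i^2)^{-1}$ and let the $\lambda_i$ minimize

$$\frac12\sum_i m_i\lambda_i^2-c\sum_{i\ne l}m_im_l\log|\lambda_i-\lambda_l| .$$

They are distinct and satisfy $\lambda_i=2c\sum_{l\ne i}m_l/(\lambda_i-\lambda_l)$. This says that $q=c\sum_{i\ne l}m_im_l\,\delta_{(\lambda_i,\lambda_l)}$ works. It has $\mathrm{Fid}(q,\nu\otimes\nu)=1-\sum m_i^2$, so (2) holds. ∎

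We close with some remarks on the scope of these results.

- **Other inputs.** Consider a Wigner matrix whose entries have a fixed even law of finite variance. It is a mean-square limit of matrices obtained from $G$ by (E). An orthogonally invariant matrix whose empirical spectrum converges to a deterministic law, in mean square for $W_2$, is likewise a limit of matrices $h(G)$, once the eigenvectors are coupled. Circuits are Lipschitz for $\|\cdot\|_2$, so independent inputs of these kinds do not enlarge the range.

- **Polynomial operations.** Admissibility is also necessary for compositions of polynomial operations as in [2], started from GOE matrices, with $f$ odd and the diagonal set to zero in (E). To see this, consider $n$ entries of such matrices whose indices form a multigraph $\Gamma$. Their product has expectation $O(N^{c(\Gamma)-n})$, where $c(\Gamma)$ is the largest number of cycles, loops included, in a partition of the edges. The expectation is zero if no such partition exists.

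  This bound holds for GOE matrices by Wick's formula. Matrix products preserve it, because subdividing an edge by a new index keeps $c$ unchanged, while using an old index raises $c$ by at most one. Operation (E) preserves it, because adding two parallel edges raises $c$ by at most one. A connected graph with $v$ vertices has $c\le n-v+1$, so all moments of the spectrum and of the rescaled off-diagonal entries are bounded. Truncating the operations one after another then exhibits these matrices as mean-square limits of Lipschitz ensembles.

- **The hypotheses cannot be dropped.** Sylvester's Hadamard matrices, conjugated by a uniform signed permutation, have an invariant law and violate (4). So invariance alone is not enough. A block-diagonal matrix with three equal blocks, each the spectral sign of a GOE matrix, keeps the sign symmetry and violates (3). So the range is strictly larger when spatial structure, as in [1, 2], is allowed. We do not determine it, nor do we treat complex matrices or a number of operations growing with $N$. The proof gives no explicit value for $\varepsilon_0$.
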